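# Minimum multicast congestion – rerouting instead of rounding

Claude

*Autonomous unpublished manuscript*

**Abstract.** Baltz and Srivastav showed that $k\ge2$ multicast requests in a network with $m\ge2$ edges can be routed with the congestion guarantee of randomized rounding, up to a factor $1+\varepsilon$, in randomized time $O(k\beta\varepsilon^{-2}\ln k\ln m)$. Here $\beta\ge m$ bounds the time for one $r$-approximate Steiner tree computation. We give a short, self-contained proof that neither solves nor rounds a linear program. The algorithm repeatedly reroutes a random request under exponential edge lengths whose base grows slowly, and the analysis rests on one potential inequality. It yields the same congestion bound, constants included, with probability at least $1-1/m$ in time $O(k\beta\varepsilon^{-1}\ln(km/\varepsilon))$, as well as a slower deterministic version.

**Keywords.** Multicast congestion, approximation algorithms, potential functions.

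**Mathematics Subject Classification.** 68W25, 90C27.

## 1. Introduction

Let an undirected graph $G=(V,E)$ represent a network, and let $S_1,\dots,S_k\subseteq V$ be *multicast requests*. A *solution* assigns to every $S_i$ a Steiner tree $T_i$ connecting it. The *congestion* of an edge is the number of these trees that use it, and the goal is to keep the largest congestion small. The problem is NP-hard even when each request has two terminals. Approximate solutions are usually compared with the optimum OPT of the fractional relaxation.

### 1.1. Previous work

Vempala and Vöcking [17] and Carr and Vempala [3] approximated the problem by rounding linear programs solved with the ellipsoid method. Jansen and Zhang [8] gave a combinatorial algorithm. Baltz and Srivastav [2, Theorem 2.3] proved the faster result treated here. They solve the relaxation approximately, by adapting the methods of Plotkin, Shmoys and Tardos [13], Radzik [14], and Garg and Könemann [5], and then apply Raghavan's analysis of randomized rounding [15]. Müller, Radke and Vygen [12] later gave a simple algorithm for a more general fractional problem.

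The shortest earlier proof we know combines a method in the style of [5, 12] with [15]. It has three parts: a search for the scale of OPT, a potential argument for the fractional solution, and a Chernoff bound for the rounding. Derandomization requires pessimistic estimators in addition.

Several ideas used below come from elsewhere.

- Exponential edge lengths go back to Shahrokhi and Matula [16]. They drive the online algorithm of Aspnes *et al.* [1], and Molinaro [11] analyzes a related greedy rule for random arrival order.
- Rerouting a randomly chosen commodity appears in [6, 7, 9]. Following Klein *et al.* [9], Baltz and Srivastav also note a direct integral method, with time quadratic in $k$ and unspecified constants in its guarantee [2, Theorem 2.26].
- Rerouting under growing penalties is a standard heuristic in chip design [10].
- Young's oblivious rounding [18] avoids the linear program by letting a Chernoff-type potential keep pace with an unknown optimum. His integer packing algorithm draws all its elements from one set, whereas we need exactly one tree for each request.
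- Closest in mechanism is the process of Ganz Rozenman, Kulik, Schwartz and Singh [4] for submodular maximization over a matroid of rank $k$. It replaces continuous optimization and rounding by random single swaps, made at rate $k/t$ at time $t$. Our geometric schedule is a discrete counterpart of that rate, applied to a convex objective that is minimized.

None of these results is needed in our proofs.

### 1.2. Our results

In Section 2 we prove the theorem of Baltz and Srivastav with a better running time (Theorem 2.2). The algorithm is a single loop that keeps one tree per request. In each step it raises a parameter $\delta$ by the factor $1+1/k$ and reroutes a random request, guided by the potential
$$\sum_{e\in E}(1+\delta)^{\text{congestion of }e}.$$

The point is a cancellation. Raising $\delta$ by $\delta/k$ increases the potential, to first order, by exactly the expected amount that removing a random tree saves. Only the cost of the new tree remains, and on average this is at most a fraction $r\mathrm{OPT}\cdot\delta/k$ of the potential. So the potential stays at about $m\exp(r\mathrm{OPT}\cdot\delta)$ or below, which is the estimate behind the Chernoff bound.

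This one calculation (Lemma 2.4) replaces all three parts of the earlier proof. No fractional solution is computed, so there is nothing to round. Since $\delta$ passes through all relevant scales in one run, OPT need not be guessed. Derandomization amounts to taking the best request instead of a random one. We do not reprove the fractional results of [2], which our route does not need.

### 1.3. Notations

We assume $m:=|E|\ge2$ and $k\ge2$, as the time bound of [2] presupposes. We also assume that every request has a Steiner tree and that some request has at least two terminals. Trees are identified with their edge sets, so a request with one terminal is served by the empty set. The set of Steiner trees for $S_i$ is $\mathcal T_i$. For a solution, $c(e)$ is the congestion of $e$ and $c_{\max}:=\max_e c(e)$.

For $l:E\to\mathbb R_{\ge0}$ and $U\subseteq E$, put $l(U):=\sum_{e\in U}l(e)$. A given deterministic subroutine returns, in time $\beta\ge m$, a tree $\widetilde{\mathrm{MST}}_l(S_i)\in\mathcal T_i$ of length at most $r\min_{T\in\mathcal T_i}l(T)$, where $r\ge1$. As in [2], arithmetic operations, including powers, have unit cost. We abbreviate $L:=r\mathrm{OPT}$.

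## 2. Approximation algorithms

### 2.1. LP formulation

OPT is the least $z$ for which there are numbers $x_i(T)\ge0$ with
$$\sum_{T\in\mathcal T_i}x_i(T)=1\quad\text{for all } i,\qquad\quad \sum_{i=1}^k\ \sum_{T\in\mathcal T_i:\,e\in T}x_i(T)\le z\quad\text{for all } e\in E.$$
A request with two or more terminals puts a total load of at least 1 on the $m$ edges, so $L\ge\mathrm{OPT}\ge1/m$. The only other fact we need about the relaxation is the following standard one.

**Lemma 2.1.** *Every $l:E\to\mathbb R_{\ge0}$ satisfies $\sum_{i=1}^k\min_{T\in\mathcal T_i}l(T)\le\mathrm{OPT}\cdot l(E)$.*

*Proof.* Let $x$ be optimal. A minimum is at most an average, so the left side is at most
$$\sum_i\sum_{T\in\mathcal T_i}x_i(T)\,l(T)=\sum_e l(e)\sum_i\sum_{T\in\mathcal T_i:\,e\in T}x_i(T)\le\mathrm{OPT}\cdot l(E).\qquad\square$$

Define
$$B:=\begin{cases}L+(\exp(1)-1)\sqrt{L\ln m}&\text{if }L\ge\ln m,\\[4pt] L+\dfrac{\exp(1)\ln m}{1+\ln\left(\frac{\ln m}{L}\right)}&\text{otherwise.}\end{cases}$$

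**Theorem 2.2.** *Under the assumptions of Section 1.3, for every $\varepsilon\in(0,1]$ a solution with $c_{\max}\le(1+\varepsilon)B$ can be computed*

a) *with probability at least $1-m^{-\varepsilon/2}$ in time $O((k+\varepsilon^{-1})\beta\ln(km/\varepsilon))$;*

b) *deterministically in time $O(k(k+\varepsilon^{-1})\beta\ln(km/\varepsilon))$;*

c) *with probability at least $1-1/m$ in time $O(k\varepsilon^{-1}\beta\ln(km/\varepsilon))$.*

The quantity $(1+\varepsilon)B$ is exactly the bound of [2, Theorem 2.3], where no success probability is specified. Since $\ln(km/\varepsilon)=O(\varepsilon^{-1}\ln k\ln m)$, the times in a) and c) are $O(k\beta\varepsilon^{-2}\ln k\ln m)$, uniformly in $\varepsilon$. Thus either part gives that theorem.

The inequality of arithmetic and geometric means gives $B\le\frac32(L+\exp(1)\ln m)$. Hence the bound $r(1+\varepsilon)(r\mathrm{OPT}+\exp(1)\ln m)$ in the abstract of [2] also follows, under that paper's convention $r\ge1.55$. (Its introduction omits the leading factor $r$. For small $\varepsilon$ that version does not follow from its Theorem 2.3, and we do not claim it.)

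### 2.2. Approximating the integral optimum

**Algorithm 2.3** (Reroute).

> $T_i:=\widetilde{\mathrm{MST}}(S_i)$ with respect to unit lengths, for $i=1,\dots,k$
> $\delta:=1/k^2$
> **while** $\delta<m$
> &emsp;&emsp;$\delta:=(1+1/k)\,\delta$
> &emsp;&emsp;draw $i\in\{1,\dots,k\}$ uniformly at random
> &emsp;&emsp;$l_i(e):=(1+\delta)^{|\{j\ne i\,:\,e\in T_j\}|}$ for all $e\in E$
> &emsp;&emsp;$T_i:=\widetilde{\mathrm{MST}}_{l_i}(S_i)$
> **return** the solution with the smallest $c_{\max}$ seen, the initial one included

There are $O(k\ln(km))$ iterations, and each takes time $O(\beta)$ if we maintain the congestions. The best solution can be rebuilt at the end from the list of trees computed.

Let $\delta_t:=k^{-2}(1+1/k)^t$, let $c^{(t)}$ be the congestion after $t$ iterations, and put
$$\Phi_t:=\sum_{e\in E}(1+\delta_t)^{c^{(t)}(e)}.$$

**Lemma 2.4.** *Whatever the solution before iteration $t$, the average of $\Phi_t$ over the $k$ choices of $i$ is at most $\exp(L\delta_t/k)\,\Phi_{t-1}$.*

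*Proof.* Write $\delta:=\delta_t$, $a:=1+\delta$, $c:=c^{(t-1)}$ and $l(e):=a^{c(e)}$. Let $T_1,\dots,T_k$ be the current trees, and let $T_i'$ be the tree that replaces $T_i$ if $i$ is drawn. The length function $l_i$ equals $l/a$ on $T_i$ and $l$ elsewhere. Removing $T_i$ and inserting $T_i'$ therefore gives
$$\Phi_t=l(E)-\delta\,l_i(T_i)+\delta\,l_i(T_i').$$
Each edge $e$ lies in $c(e)$ of the current trees, so
$$\sum_{i=1}^k l_i(T_i)=\frac1a\sum_{e\in E}c(e)\,l(e).$$
From $l_i\le l$ and Lemma 2.1,
$$\sum_{i=1}^k l_i(T_i')\le r\sum_{i=1}^k\min_{T\in\mathcal T_i}l(T)\le L\cdot l(E).$$
Using $1+y\le\exp(y)$, we find that the average of $\Phi_t$ is at most
$$\sum_{e\in E}a^{c(e)}\left(1+\frac{L\delta}{k}-\frac{\delta\,c(e)}{ka}\right)\le\exp\left(\frac{L\delta}{k}\right)\sum_{e\in E}\left(a\exp\left(-\frac{\delta}{ka}\right)\right)^{c(e)}.$$
The last sum is at most $\Phi_{t-1}$, because
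$$\frac{a}{1+\delta_{t-1}}=1+\frac{\delta_{t-1}}{k(1+\delta_{t-1})}\le1+\frac{\delta}{ka}\le\exp\left(\frac{\delta}{ka}\right).\qquad\square$$

The next lemma only recovers the particular constants in $B$, which come from Raghavan [15]. We include a proof for completeness.

**Lemma 2.5.** *There is a $\delta\in(0,m]$ with $\ln m+L\delta\le B\ln(1+\delta)$.*

*Proof.* Put $y:=(\ln m)/L$ and $g(\theta):=\exp(\theta)-1-\theta$. For $1+\delta=\exp(\theta)$ with $\theta>0$,
$$\frac{\ln m+L\delta}{\ln(1+\delta)}=L+L\,\frac{y+g(\theta)}{\theta}.\tag{1}$$

If $y\le1$, take $\theta:=\sqrt y$. The power series of $g$ gives $g(\theta)\le g(1)\theta^2=(\exp(1)-2)y$. So (1) is at most $L+(\exp(1)-1)L\sqrt y=B$. Moreover, $\delta\le\exp(1)-1<m$.

If $y>1$, take $\theta:=(1+\ln y)/2$. The function $\exp(2u)/8-g(u)$ is positive at $0$ and has derivative $(\exp(u)-2)^2/4\ge0$. Hence $g(\theta)\le\exp(2\theta)/8=\exp(1)y/8$, and (1) is at most
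$$L+\left(2+\frac{\exp(1)}4\right)\frac{\ln m}{1+\ln y}\le B,$$
since $\exp(1)>8/3$. Moreover, $L\ge1/m$ gives $1+\delta=\sqrt{\exp(1)y}\le\sqrt{\exp(1)\,m\ln m}\le m$. $\square$

*Proof of Theorem 2.2 a).* Add one-terminal requests until there are $K:=\max\{k,\lceil6/\varepsilon\rceil\}$ requests. This changes neither OPT nor any congestion. Run Reroute with $K$ in place of $k$, which takes the stated time.

Fix $\delta$ as in Lemma 2.5 and put $M:=\ln m+L\delta$. Let $t\ge0$ be the least index with $\delta_t\ge\delta$. The algorithm reaches this index because $\delta\le m$. Since $\delta_s/K=\delta_{s+1}-\delta_s$,
$$\sum_{s=1}^t\frac{\delta_s}{K}=\delta_{t+1}-\delta_1\le\left(1+\frac1K\right)^2\delta\le\left(1+\frac\varepsilon2\right)\delta.$$
(The sum is zero if $t=0$, and otherwise $\delta_{t-1}<\delta$.) Initially,
$$\Phi_0\le m(1+K^{-2})^K\le m\exp(1/K)\le m^{1+\varepsilon/2}.$$
Applying Lemma 2.4 $t$ times gives
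$$\mathbb E[\Phi_t]\le\exp\left((1+\varepsilon/2)M\right).\tag{2}$$
On the other hand, if $c^{(t)}_{\max}>(1+\varepsilon)B$, then Lemma 2.5 gives
$$\Phi_t>(1+\delta)^{(1+\varepsilon)B}\ge\exp\left((1+\varepsilon)M\right).\tag{3}$$
By Markov's inequality this has probability at most $\exp(-\varepsilon M/2)\le m^{-\varepsilon/2}$. The solution returned is at least as good as the one after $t$ iterations. $\square$

### 2.3. Derandomization

*Proof of Theorem 2.2 b).* In each iteration, try every request and keep the change that gives the smallest potential. The added requests all leave the solution unchanged, so at most $k+1$ candidates need to be examined, in time $O(k\beta)$. The minimum is at most the average in Lemma 2.4. Hence (2) holds without the expectation, and (3) is impossible. $\square$

*Proof of Theorem 2.2 c).* If $k<1/\varepsilon$, use b). Otherwise take the best of $\lceil2/\varepsilon\rceil$ independent runs of a). They all fail with probability at most $1/m$. In both cases the time is as stated. $\square$

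## 3. A remark on the practical heuristic

The algorithm that performed best in the experiments of Baltz and Srivastav [2, Algorithm 3.1] also removes one tree at a time and recomputes it under exponential lengths. Theorem 2.2 shows that a procedure of this form can attain the full guarantee of their primal-dual approach. Their heuristic visits the requests cyclically and uses the size of the current tree as the base, so our proof does not apply to it. We have not compared the two experimentally.
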